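\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\title{Stochastic Separability of Embedding Manifolds:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\mbmu}{\boldsymbol{\mu}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newenvironment{proof}{\par\noindent\textbf{Proof}:\hskip 0.2cm}{\hfill$\square$\par\medskip}

\begin{document}

\maketitle

\begin{abstract}
Embeddings of different object categories are often linearly separable in high-dimensional feature spaces. A recent theorem of Zhang offers an explanation. It asserts that two distributions with distinct means and bounded total variances are separated by most non-singular projections once the dimension is large.

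As stated, the theorem is false: for one pair of Gaussian distributions satisfying its hypotheses, every non-singular projection has error above $0.15$ in every dimension. This paper gives short proofs of what remains true, without any independence assumption on the data. There are two main results.

1. One second-moment identity yields all three of Zhang's concentration theorems at full strength. It also yields the separability theorem for projections with a margin, which is the form that the original argument supports.

2. The mean error of a uniform random projection equals a mean angle divided by $\pi$. The original conclusion, with no margin, therefore holds if and only if this mean angle tends to zero. It suffices that the distance between the class means tends to infinity, and no weaker condition on the means suffices.
\end{abstract}

\section{Introduction}

Many problems in machine learning become easier in high dimensions when a small probability of failure is allowed. This effect, discussed by Kainen \cite{kainen} and Donoho \cite{donoho}, is called the blessing of dimensionality. Its usual source is measure concentration. The simplest instance is that a uniformly random unit vector in $\mathbb R^n$ has a component of order $1/\sqrt n$ along any fixed direction.

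Gorban \& Tyukin \cite{gorban} derived stochastic separation theorems from measure concentration: in a large random sample from a suitable high-dimensional distribution, each point can be cut off from the others by a hyperplane with high probability. Grechuk et al.\ \cite{grechuk} obtained optimal bounds for broad families of distributions, and recently developed a theory of one-shot separation \cite{oneshot}. These results separate one point from the rest of a dataset.

Object recognition calls for the separation of two whole classes. DiCarlo \& Cox \cite{dicarlo} described the ventral visual stream as untangling object manifolds. Chung et al.\ \cite{chung} related the linear separability of such manifolds to their radii and dimensions. For learned features, Galanti et al.\ \cite{galanti} bounded the error of the nearest-mean classifier through the ratio of the within-class variance to the squared distance between the class means.

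Zhang \cite{zhang} modeled an embedding manifold by a random vector with independent components whose total variance stays bounded as the dimension grows. The main theorem of that paper \cite[Theorem 4]{zhang} asserts that two such vectors with distinct means are separated by most projections in high dimensions. Its proof, the only one we know, computes fourth moments on the sphere, deduces the variance of the projected variance, applies Chebyshev's inequality on two levels, and intersects the good events of the two classes. The last step substitutes a radius that depends on the projection into a bound proved for a fixed radius. We show by a counterexample that this step cannot be repaired, so the statement has no proof under its printed hypotheses.

The tools needed for a correct statement are classical. The first is the mean squared length of a random projection, familiar from proofs of the Johnson--Lindenstrauss lemma \cite{dasgupta}. The second is that a random hyperplane through the origin separates two vectors at angle $\theta$ with probability $\theta/\pi$. This formula goes back to Sheppard \cite{sheppard} in Gaussian form, and is the rounding lemma of Goemans \& Williamson \cite{goemans}. Durrant \& Kab\'an \cite{durrant,kaban} extended it to projections of any rank under the name of flipping probability, stressed that it does not depend on the ambient dimension, and averaged it over the data to bound the error of compressed classifiers. Our proof of Theorem \ref{thm:main} applies their method in rank one. Kushnir et al.\ \cite{kushnir} studied a closely related question, the probability that a random line separates the components of a Gaussian mixture.

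In this paper we average over the projection first, holding the data fixed. This removes the fourth moments, the concentration of the projected variance and the independence assumptions. For separability we also work with the difference of the two classes, which removes the joint concentration step. Section 2 proves the concentration theorems. Section 3 proves separability with a margin, gives the counterexample, and then proves the original conclusion under a necessary and sufficient condition. The two classical identities are proved in the appendix, and no result of \cite{zhang} is used.

\section{Projection Measure Concentration from Second Moments}

Throughout, $n\geqslant2$, and all vectors and distributions may depend on $n$. A random vector $X\in\mathbb R^n$ with mean $\mbmu_X$ has \emph{bounded total variance} if
\begin{equation}
\E\|X-\mbmu_X\|^2\leqslant C_0
\end{equation}
for a constant $C_0$ independent of $n$, where $\|\cdot\|$ is the Euclidean norm. The left side is the sum of the component variances. Let $W$ be uniform on the unit sphere $\Sph$ and independent of the data. We write $p,\E$ for probability and expectation over the data, and $p_W,\E_W$ for those over $W$. By symmetry (see the appendix),
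\begin{equation}\label{eq:second}
\E_W(W^\top\uu)^2=\frac{\|\uu\|^2}{n}\qquad\text{for every }\uu\in\mathbb R^n .
\end{equation}

\begin{theorem}[Projection Concentration]\label{thm:conc}
Let $U$ be any random vector in $\mathbb R^n$, let $t,\epsilon>0$, and put $q(\ww)=p(|\ww^\top U|\geqslant t)$. Then
\begin{equation}\label{eq:conc}
\E_W\,q(W)\leqslant\frac{\E\|U\|^2}{nt^2},
\qquad
p_W\big(q(W)\geqslant\epsilon\big)\leqslant\frac{\E\|U\|^2}{nt^2\epsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Markov's inequality gives $q(\ww)\leqslant\E(\ww^\top U)^2/t^2$. Averaging over $\ww$ and using \eqref{eq:second} with $U$ held fixed gives the first bound. The second follows from the first by Markov's inequality.
\end{proof}

Take $U=X-\mbmu_X$. The second bound is at most $\delta$ when $n\geqslant C_0/(t^2\epsilon\delta)$, which is \cite[Theorem 1]{zhang}. The quantity $\E_Wq(W)$ is the joint probability that $|W^\top U|\geqslant t$. It is at most $\epsilon$ when $n\geqslant C_0/(t^2\epsilon)$, which is \cite[Theorem 2]{zhang}.

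Now take $N$ samples of one class and $M$ samples of another, both of total variance at most $C_0$. Let $r(\ww)$ be the probability that some projected sample lies at distance at least $t$ from its projected class mean. A union bound gives $\E_Wr(W)\leqslant(N+M)C_0/(nt^2)$. Hence $r(W)<\epsilon$ with probability at least $1-\delta$ when $n\geqslant(N+M)C_0/(t^2\epsilon\delta)$, which is \cite[Theorem 3]{zhang}.

\section{Stochastic Projection Separability from Margins and Angles}

Let $X,Y\in\mathbb R^n$ have distinct means and total variances at most $C_0$. Define
\begin{equation}
\dd=\mbmu_X-\mbmu_Y,\qquad Z=X-Y-\dd,\qquad V=\E\|Z\|^2 .
\end{equation}
Since $\|Z\|^2\leqslant2\|X-\mbmu_X\|^2+2\|Y-\mbmu_Y\|^2$, we have $V\leqslant4C_0$. A direction $\ww\in\Sph$ is \emph{non-singular} if $\ww^\top\dd\neq0$, which holds almost surely for $W$. The error of a direction is
\begin{equation}
R(\ww)=p\Big((\ww^\top\dd)\;\ww^\top(X-Y)\leqslant0\Big).
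\end{equation}
For non-singular $\ww$, the bound $R(\ww)\leqslant\epsilon$ is exactly the pair of inequalities in \cite[Theorem 4]{zhang}:
\begin{align*}
p(\ww^\top X>\ww^\top Y)&\geqslant1-\epsilon\quad\text{if }\ \ww^\top\dd>0,\\
p(\ww^\top X<\ww^\top Y)&\geqslant1-\epsilon\quad\text{if }\ \ww^\top\dd<0.
\end{align*}
That theorem assumes in addition that $X$ and $Y$ are independent and have independent components. Its conclusion is the following property.
\begin{quote}
\textbf{(S)} For all $\epsilon,\delta\in(0,1)$ there is an $n_0$ such that $p_W\big(R(W)\leqslant\epsilon\big)\geqslant1-\delta$ for every $n>n_0$.
\end{quote}

The argument in \cite{zhang} applies concentration with the radius $t=|\ww^\top\dd|/2$, treated as a constant. This is legitimate for directions with a margin $|\ww^\top\dd|\geqslant\gamma$ fixed in advance. In that form the theorem follows at once.

\begin{theorem}[Projection Separability with a Margin]\label{thm:margin}
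Let $\gamma>0$, $\epsilon,\delta\in(0,1)$ and $n\geqslant4C_0/(\gamma^2\epsilon\delta)$. There is a set of directions of probability at least $1-\delta$ in which every $\ww$ with $|\ww^\top\dd|\geqslant\gamma$ satisfies $R(\ww)\leqslant\epsilon$.
\end{theorem}

\begin{proof}
Since $\ww^\top(X-Y)=\ww^\top\dd+\ww^\top Z$, an error along such a direction forces $|\ww^\top Z|\geqslant\gamma$. Apply Theorem \ref{thm:conc} with $U=Z$ and $t=\gamma$, and take the set $\{\ww: q(\ww)<\epsilon\}$.
\end{proof}

The margin may shrink with $n$, as long as $\gamma\sqrt n\to\infty$. However, \eqref{eq:second} shows that a random projection contracts $\dd$ by the same factor $1/\sqrt n$ as it contracts $Z$. When $\|\dd\|$ is bounded, the directions with such a margin are rare, and all of them may be bad. In particular, non-singularity cannot replace the margin. To see this, let $\Phi$ be the standard normal distribution function, and consider independent vectors
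\begin{equation}\label{eq:gauss}
X\sim\mathcal N(\mbmu_X,\Sigma),\qquad Y\sim\mathcal N(\mbmu_Y,\Sigma),\qquad
\Sigma=\operatorname{diag}(2^{-1},2^{-2},\dots,2^{-n}).
\end{equation}
They have densities, independent components and total variances below $1$. For any distinct means they satisfy all the hypotheses of \cite[Theorem 4]{zhang}.

\begin{proposition}[Insufficiency of Non-singularity]\label{prop:counter}
In \eqref{eq:gauss}, let $\mbmu_X=(1,0,\dots,0)^\top$ and $\mbmu_Y=\boldsymbol 0$. Then $R(\ww)\geqslant\Phi(-1)>0.15$ for every $n$ and every non-singular $\ww$.
\end{proposition}

\begin{proof}
For any means, $\ww^\top(X-Y)$ is normal with mean $\ww^\top\dd$ and variance $s^2=\sum_i2^{1-i}w_i^2$. For non-singular $\ww$ this gives
\begin{equation}\label{eq:gausserr}
R(\ww)=\Phi\big(-|\ww^\top\dd|/s\big),\qquad s\geqslant|w_1| .
\end{equation}
For the stated means, $\ww^\top\dd=w_1$.
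\end{proof}

Thus (S) fails for $\epsilon=0.1$ and every $\delta$. Since every non-singular direction fails, it does not help to fix $\ww$, to draw it from another distribution, or to let $n_0$ depend on it.

We now determine exactly when (S) holds. Let $\theta(\uu)\in[0,\pi]$ be the angle between $\uu$ and $\dd$, with the convention $\theta(\boldsymbol 0)=\pi$. The random hyperplane formula (see the appendix) reads
\begin{equation}\label{eq:angle}
p_W\Big((W^\top\dd)(W^\top\uu)\leqslant0\Big)=\frac{\theta(\uu)}{\pi}\qquad\text{for every }\uu\in\mathbb R^n .
\end{equation}

\begin{theorem}[Corrected Stochastic Projection Separability Theorem]\label{thm:main}
Let $\Theta=\theta(X-Y)$ be the angle between $X-Y$ and $\mbmu_X-\mbmu_Y$. In every dimension,
\begin{equation}\label{eq:main}
\E_WR(W)=\frac{\E\,\Theta}{\pi}\leqslant\frac{\sqrt V}{\|\dd\|}.
\end{equation}
Property {\rm(S)} holds if and only if $\E\,\Theta\to0$ as $n\to\infty$. In particular, it holds whenever $\|\mbmu_X-\mbmu_Y\|\to\infty$.
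\end{theorem}

\begin{proof}
Put $\uu=X-Y$ in \eqref{eq:angle} and average over the data. By Fubini's theorem this gives the equality in \eqref{eq:main}. Property (S) says that $R(W)\to0$ in probability. Since $0\leqslant R\leqslant1$, this is equivalent to $\E_WR(W)\to0$, and hence to $\E\,\Theta\to0$.

Since $\E\|Z\|\leqslant\sqrt V$, the inequality in \eqref{eq:main} follows from $\Theta\leqslant\pi\|Z\|/\|\dd\|$. This bound is trivial if $\|Z\|\geqslant\|\dd\|$. Otherwise $\dd^\top(\dd+Z)>0$, so $\Theta<\pi/2$ and $\Theta\leqslant\frac\pi2\sin\Theta$. Moreover $\|\dd\|\sin\Theta\leqslant\|Z\|$, because the left side is the distance from $\dd$ to the line spanned by $\dd+Z$. This proves the bound. The last assertion follows from $V\leqslant4C_0$.
\end{proof}

The theorem covers every pair of classes for which the conclusion (S) is true. It is also quantitative: by Markov's inequality, $R(W)\leqslant\epsilon$ with probability at least $1-\delta$ as soon as $\|\dd\|\geqslant\sqrt V/(\epsilon\delta)$.

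The Gaussian pair \eqref{eq:gauss} also identifies the weakest hypotheses that can be added to those of \cite{zhang}, both for random and for prescribed projections.
\begin{enumerate}
\item
\emph{For random projections, no condition on the means weaker than $\|\dd\|\to\infty$ suffices.} Take \eqref{eq:gauss} with arbitrary distinct means. Since $Z$ is symmetric, $\Theta'=\theta(\dd-Z)$ has the same law as $\Theta=\theta(\dd+Z)$. If $\|Z\|>\|\dd\|$, then $(\dd+Z)^\top(\dd-Z)<0$, and the triangle inequality for angles gives $\Theta+\Theta'\geqslant\pi/2$. The first component of $Z$ is standard normal, so
\begin{equation}
2\,\E\,\Theta\geqslant\frac\pi2\;p\big(\|Z\|>\|\dd\|\big)\geqslant\pi\,\Phi(-\|\dd\|).
\end{equation}
By Theorem \ref{thm:main}, this pair satisfies (S) only if $\|\dd\|\to\infty$.

\item
\emph{For prescribed projections, non-singularity must be strengthened to}
\begin{equation}\label{eq:kappa}
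\kappa(\ww)=\frac{|\ww^\top\dd|}{\max_i|w_i|}\longrightarrow\infty .
\end{equation}
Under the independence assumptions of \cite{zhang}, the components $z_i$ of $Z$ are uncorrelated. For non-singular $\ww$, Chebyshev's inequality gives
\begin{equation}
R(\ww)\leqslant p\big(|\ww^\top Z|\geqslant|\ww^\top\dd|\big)
\leqslant\frac{\sum_iw_i^2\,\E z_i^2}{(\ww^\top\dd)^2}\leqslant\frac{V}{\kappa(\ww)^2}.
\end{equation}
Conversely, permute the diagonal of $\Sigma$ in \eqref{eq:gauss} so that the entry $2^{-1}$ sits at a coordinate where $|w_i|$ is largest. Then \eqref{eq:gausserr} holds with $s\geqslant\max_i|w_i|$, and so $R(\ww)\geqslant\Phi(-\kappa(\ww))$. Hence a sequence of non-singular directions has vanishing error for all pairs that satisfy the hypotheses of \cite{zhang} with the given means if and only if \eqref{eq:kappa} holds. Worst-case arguments of this kind are standard in robust matched filtering \cite{verdu} and minimax classification \cite{lanckriet}.
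\end{enumerate}

\section{Discussions and Perspectives}

Projection concentration and projection separability have different causes. Concentration comes from the factor $1/n$ in \eqref{eq:second}, and it holds for every distribution of bounded total variance. Separability depends only on signs, so this factor cancels. The mean error of a random projection is set by the angle $\Theta$, and the ambient dimension does not appear in \eqref{eq:main}.

A higher dimension does help when the added features carry information about the class. If each coordinate of $\dd$ has absolute value at least $c>0$ and the total variances stay bounded, then $\|\dd\|\geqslant c\sqrt n$, and (S) holds with any $n_0\geqslant4C_0/(c\epsilon\delta)^2$. For representation learning, the bound favors a small ratio $V/\|\dd\|^2$, in agreement with \cite{galanti}.

Two questions are natural. The first concerns learned projections. The maximum of $\kappa$ is $\sum_i|d_i|$, attained at the normalized sign vector of $\dd$, and it can diverge while $\|\dd\|$ stays bounded. One may ask how many samples are needed to find a direction that is nearly as good. The second is how the angle $\Theta$ changes from layer to layer in a trained network.

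\appendix
\section{Two Identities for Uniform Vectors on the Sphere}

\noindent\emph{Identity \eqref{eq:second}.} By rotation invariance, $\E_W(W^\top\uu)^2$ takes the same value for all unit vectors $\uu$. Its sum over an orthonormal basis is $\E_W\|W\|^2=1$, so this value is $1/n$. The general case follows by scaling.

\medskip
\noindent\emph{Identity \eqref{eq:angle}.} For $\uu=\boldsymbol 0$ both sides equal $1$. Otherwise, choose a plane through the origin containing $\dd$ and $\uu$, with polar coordinates in which they have angles $0$ and $\theta=\theta(\uu)$. The projection of $W$ onto this plane is almost surely nonzero, and its polar angle $\varphi$ is uniform by rotation invariance. The event in \eqref{eq:angle} is then $\cos\varphi\,\cos(\varphi-\theta)\leqslant0$. It consists of the arc $[\pi/2,\pi/2+\theta]$ and the opposite arc, so its probability is $2\theta/(2\pi)=\theta/\pi$.

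\end{document}
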